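\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\begin{document}
\title{\bf\Large Gaussian Approximation of Distribution Function Estimators using Judgment Post Stratification with an Arbitrary Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the empirical and kernel estimators of a cumulative distribution function (CDF) under judgment post stratification (JPS). Their known limit theorems keep the set size $H$ fixed and give no error bound. We show that the centered estimator can be coupled with a Gaussian process so that the uniform error is of order $(\log n)^4/n$, where $n$ is the sample size. The constant is absolute, so the result covers every set size, population, kernel and consistent ranking mechanism, however many post strata are empty. The order is optimal up to the logarithmic factor. We deduce strong uniform convergence, pointwise and simultaneous normal approximations, and a necessary and sufficient condition for centering at the true CDF. We then turn to the kernel estimator under perfect ranking. Once $H$ grows faster than $n^{2/3}$, smoothing improves the rate of convergence, and asymptotic normality holds at rates up to $n^{4/5}(\log n)^{-2/5}$. Finally, we show that the class attains the minimax rate for every $H\le n/\log n$.
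\end{abstract}

\section{Introduction}\label{Sec1}
When measuring a unit is expensive and comparing units is cheap, ranks are a useful source of information. Ranked set sampling (RSS), due to McIntyre (1952), uses them to decide which units to measure. Judgment post stratification (JPS), due to MacEachern et al.\ (2004), uses them afterwards. Each of the $n$ units of a simple random sample (SRS) is measured and is then ranked, possibly with error, against $H-1$ unmeasured units. Units with the same rank form a post stratum, and $H$ is called the set size.

The cumulative distribution function (CDF) has been studied under both designs. Stokes and Sager (1988) treated the empirical distribution function (EDF) in RSS. Wang et al.\ (2012) proposed isotonized estimators for JPS data with empty strata. Dastbaravarde et al.\ (2016) found the exact variance of the standard JPS estimator and computed good set sizes numerically. D\"umbgen and Zamanzade (2020) proved functional central limit theorems for fixed $H$ and perfect ranking. Azizi Kouhanestani et al.\ (2024) introduced a class of JPS estimators containing both the EDF and the kernel distribution function (KDF). Their main results, Theorems 2 and 3, concern strong uniform convergence and pointwise asymptotic normality for fixed $H$ and any consistent ranking.

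Keeping $H$ fixed hides two features of the design. Empty strata disappear in the limit, although they are common in practice. Also, the variance stays of order $1/n$, although large sets can make it much smaller. In the latter case, an approximation with error $o(n^{-1/2})$ says nothing about the distribution of the estimator.

For fixed $H$, applying the theorem of Koml\'os et al.\ (1975) in each stratum gives a Gaussian approximation with error $O(\log n/n)$. This bound deteriorates with $H$ and does not account for empty strata. Couplings for more general sums and empirical processes were given by Sakhanenko and Sukhovershina (2015), Cattaneo and Yu (2024) and Cattaneo et al.\ (2026), among others. The JPS estimator, however, depends nonlinearly on the ranks. Tian et al.\ (2025) obtained a Berry--Esseen bound for a scalar post stratified mean, conditionally on no stratum being empty. We know of no Gaussian approximation of the JPS distribution function that is uniform in $H$.

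This paper gives such an approximation, with error $O((\log n)^4/n)$ and an absolute constant. Section \ref{Sec2} describes the estimator and its random weights. Section \ref{Sec3} collects the tools. Section \ref{Sec4} proves the approximation (Theorem \ref{main}) and uses it to extend the two theorems of Azizi Kouhanestani et al.\ (2024) to arbitrary set sizes. It also supplies the conditions on the bias that those theorems require. Section \ref{Sec5} gives the faster rates of the KDF and their minimax optimality. Section \ref{Sec6} discusses what remains open.

\section{The CDF Estimator and its Weights}\label{Sec2}
Let $\{(X_i,R_i),\,i=1,\ldots,n\}$, $n\ge2$, be a JPS sample from a CDF $F$. The pairs are independent and identically distributed (i.i.d.), $R_i$ is uniform on $\{1,\ldots,H\}$, and $X_i$ has CDF $F_{[r]}$ given $R_i=r$. We assume throughout that the ranking is \textsf{consistent}: some random rearrangement $X_{[1]},\ldots,X_{[H]}$ of $H$ independent draws from $F$ satisfies $X_{[r]}\sim F_{[r]}$. This gives the \textsf{fundamental equality} $F=H^{-1}\sum_rF_{[r]}$ (Presnell and Bohn, 1999). The set size and the ranking may depend on $n$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

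Let $N_r$ be the number of observations with rank $r$, and let $d$ be the number of nonempty strata. Put $W_r=\I(N_r>0)/d$, and $J_r=1/N_r$ if $N_r>0$, with $J_r=0$ otherwise. For a CDF $K_n$, the estimator of Azizi Kouhanestani et al.\ (2024) is
\[
F_{n;jps}(t)=\sum_{r=1}^HW_rJ_r\sum_{i=1}^nK_n(t-X_i)\,\I(R_i=r).
\]
The choice $K_n=\mathsf e$, where $\mathsf e(t)=\I(t\ge0)$, gives the EDF $F^*_{n;jps}$. In general,
\begin{equation}\label{conv}
F_{n;jps}(t)=\int F^*_{n;jps}(t-y)\,dK_n(y).
\end{equation}
Define
\[
T=\sum_rJ_r,\qquad a=\frac{T}{d^2},\qquad b=\frac{H-d}{d(H-1)},\qquad \alpha_n=\E a,\qquad\beta_n=\E b,
\]
with $b=0$ if $H=1$. Since $d^2/n\le T\le d$, we have $1/n\le a\le1$. Also $0\le b\le1$.

For $X\sim F$, split $V(t)=\V(K_n(t-X))$ into the within-strata part $V_w(t)=H^{-1}\sum_r\V(K_n(t-X_{[r]}))$ and the between-strata part $V_b(t)=V(t)-V_w(t)$. In this notation, the formulas of Dastbaravarde et al.\ (2016) and Azizi Kouhanestani et al.\ (2024) for the mean and variance of $F_{n;jps}(t)$ are
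\begin{equation}\label{var}
\bar F_n(t)=\int F(t-y)\,dK_n(y),\qquad \sigma_n^2(t)=\alpha_nV_w(t)+\beta_nV_b(t),
\end{equation}
with $\beta_n=(H-1)^{-1}\sum_{l=1}^{H-1}(l/H)^{n-1}$ for $H\ge2$. Comparison with a geometric series gives
\begin{equation}\label{beta}
\beta_n\le CH^{-1}e^{-n/H}\qquad\text{if }H\le n.
\end{equation}

We need two further measures of how unequal the weights are:
\[
\omega=\max_rW_rJ_r+\frac{\I(d<H)}{d},\qquad
\tau=\sqrt{\frac n{d^3}}\times\begin{cases}1&d<H,\\ \max_r|J_r-H/n|&d=H.\end{cases}
\]

\begin{lemma}\label{sizes}\textbf{(Concentration of the weights)}
There is an absolute $c_0>0$ such that, if $\log n\le p\le c_0n^{1/3}$, then $p\ge2$ and, with probability at least $1-e^{-2p}$,
\[
\omega\le\frac{Cp}n,\qquad\tau\le\frac{Cp^{3/2}}n,\qquad
|\sqrt a-\sqrt{\alpha_n}|+|\sqrt b-\sqrt{\beta_n}|\le\frac{Cp^{5/2}}n.
\]
\end{lemma}
\begin{proof}
A small $c_0$ forces $n$ and $n/p$ to be large, so $p\ge2$. For the third bound, it suffices to find an event of the stated probability on which $\sqrt a$ and $\sqrt b$ vary by at most $\varepsilon=Cp^{5/2}/n$. Indeed, if $s$ is a value of $\sqrt a$ on that event, then
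\[
|\sqrt{\alpha_n}-s|\le\{\E(\sqrt a-s)^2\}^{1/2}\le\varepsilon+e^{-p}\le\varepsilon+1/n,
\]
and likewise for $b$. In each case below we intersect at most three events, each failing with probability at most $e^{-3p}$. Put $\mu=n/H$, and let $C_0$ be a large absolute constant.

Suppose that $\mu\ge C_0p$. Bernstein's inequality and a union bound give $|N_r-\mu|\le C\sqrt{p\mu}\le\mu/2$ for all $r$. Then $d=H$, $b=0$, $\omega\le2/n$ and $\tau\le C\sqrt p/n$. Moreover, $a$ equals $H^{-2}\sum_r1/\max(N_r,\mu/2)$. Changing one rank alters this last quantity by at most $8/n^2$, so McDiarmid's inequality confines it to an interval of length $C\sqrt p\,n^{-3/2}$. As $a\ge1/n$, the variable $\sqrt a$ varies by at most $C\sqrt p/n$.

Suppose that $\mu<C_0p$. Then $H\ge2$ and $\E d\ge H(1-e^{-\mu})\ge cn/p$. By McDiarmid's inequality, $d$ and $T$ are within $C\sqrt{np}$ of their means. For small $c_0$ this gives $d\ge cn/p$, and the bounds on $\omega\le2/d$ and $\tau\le\sqrt{n/d^3}$ follow.

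The indicators of the empty strata are negatively associated, so their sum $H-d$ obeys the usual Chernoff bounds (Dubhashi and Ranjan, 1998). It is therefore within $C(\sqrt{p\,\E(H-d)}+p)$ of its mean, and $\sqrt{H-d}$ varies by at most $C\sqrt p$. For two outcomes in the resulting event,
\begin{align*}
|\sqrt a-\sqrt{a'}|&\le\frac{\sqrt n\,|T-T'|}{d^2}+\frac{|d-d'|}{d\sqrt{d'}}\le\frac{Cp^{5/2}}n,\\
|\sqrt b-\sqrt{b'}|&\le\frac{C\sqrt p}{\sqrt{d(H-1)}}+\Big|\frac1{\sqrt d}-\frac1{\sqrt{d'}}\Big|\le\frac{Cp^2}n.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{limits}\textbf{(Limits of the variance coefficients)}
If $n\to\infty$ and $n/H\to\mu\in[0,\infty]$, then
\[
n\alpha_n\to\phi(\mu)=\frac{\E(1+P_\mu)^{-2}}{\{\E(1+P_\mu)^{-1}\}^2},\qquad n\beta_n\to\psi(\mu)=\frac{\mu}{e^\mu-1}.
\]
Here $P_\mu$ is Poisson with mean $\mu$, $\psi(0)=\phi(\infty)=1$ and $\psi(\infty)=0$. Moreover, $\alpha_n+\beta_n\le C/n$ for all $n$ and $H$.
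\end{lemma}
\begin{proof}
By Lemma \ref{sizes} with $p=\log n$, it suffices to find the limits in probability of $na$ and $nb$. Let $Y\sim\mathrm{Bin}(n-1,1/H)$. Since $d=\sum_iN_{R_i}^{-1}$ and $T=\sum_iN_{R_i}^{-2}$, the variables $d/n$ and $T/n$ have means $\E(1+Y)^{-1}$ and $\E(1+Y)^{-2}$. Their variances are $O(1/n)$ by bounded differences. For $\mu<\infty$, the limits now follow from $Y\to P_\mu$ in distribution and
\[
na=\frac{T/n}{(d/n)^2},\qquad nb=\frac H{H-1}\Big(\frac nd-\frac nH\Big).
\]
For $\mu=\infty$, \eqref{beta} gives $n\beta_n\to0$, and $\E(1-d/H)\le e^{-n/H}\to0$. Also,
\[
\E\frac1{(Y+1)^2}\le\E\frac1{(Y+1)(Y+2)}+\E\frac3{(Y+1)(Y+2)(Y+3)}\le\frac{H^2}{n^2}+\frac{3H^3}{n^3}.
\]
Hence the nonnegative variable $(na-1)(d/H)^2=nT/H^2-(d/H)^2$ has mean tending to zero, and $na\to1$ in probability. The last assertion follows because every sequence of values of $n/H$ has a subsequence converging in $[0,\infty]$.
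\end{proof}

\section{Some Auxiliary Results}\label{Sec3}
The estimator is built in two stages. The nonempty strata are a sample without replacement from $\{1,\ldots,H\}$, and observations are then drawn within them. This section provides a coupling for each stage.

We write $|\cdot|$ for the Euclidean norm and, for a random vector $Y$,
\[
\|Y\|_p=(\E|Y|^p)^{1/p},\qquad\|Y\|_*=\sup_{|u|\le1}\,\sup_{p\ge2}\,\|u^\top Y\|_p/p.
\]
Probability spaces are enlarged when necessary. We use two published inequalities, both for $p\ge2$. If vector martingale differences satisfy $|D_j|\le\delta$ and $\sum_j\E(|D_j|^2\mid\text{past})\le s^2$, then, in any dimension,
\begin{equation}\label{pin}
\Big\|\sum_jD_j\Big\|_p\le C(\sqrt p\,s+p\delta)
\end{equation}
(Pinelis, 1994, Theorem 4.1). A continuous real martingale starting at zero satisfies $\|M_t\|_p\le C\sqrt p\,\|\langle M\rangle_t^{1/2}\|_p$ (Davis, 1976).

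\begin{definition}
A random positive semidefinite matrix $A$ with mean $\bar A$ is called \textsf{$\theta$-concentrated} if, for all vectors $v$ and all $p\ge2$,
\[
\|(A-\bar A)v\|_p\le\theta\sqrt p\,|\bar A^{1/2}v|+\theta^2p\,|v|.
\]
\end{definition}

\begin{lemma}\label{root}\textbf{(Square roots)}
Let $A$ be $\theta$-concentrated, and let the eigenvalues of $\bar A$ be at most $n\theta^2$, where $n\ge2$. Then $\|(A^{1/2}-\bar A^{1/2})u\|_p\le C\theta\sqrt{p\log n}$ for $|u|\le1$ and $p\ge2$.
\end{lemma}
\begin{proof}
By scaling, take $\theta=1$. The integral formula for the square root gives $A^{1/2}-\bar A^{1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}D_\lambda\,d\lambda$, where
\[
D_\lambda=A(A+\lambda)^{-1}-\bar A(\bar A+\lambda)^{-1}=\lambda(A+\lambda)^{-1}(A-\bar A)(\bar A+\lambda)^{-1}.
\]
The first expression shows that $|D_\lambda u|\le1$. The second shows that $\|D_\lambda u\|_p\le\sqrt p\,g(\lambda)+p/\lambda$, where $g(\lambda)=|\bar A^{1/2}(\bar A+\lambda)^{-1}u|$. Using the first bound for $\lambda\le p$ and the second for $\lambda>p$,
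\[
\|(A^{1/2}-\bar A^{1/2})u\|_p\le\sqrt p\,\Big(4+\int_1^\infty\lambda^{-1/2}g(\lambda)\,d\lambda\Big).
\]
Diagonalizing $\bar A$ gives $\int_0^\infty g^2\le1$ and $g(\lambda)\le\sqrt n/\lambda$. So the integral over $[1,n]$ is at most $\sqrt{\log n}$ by the Cauchy--Schwarz inequality, and the rest is at most $2$.
\end{proof}

The next lemma uses the method of Eldan et al.\ (2020), who embed each summand in a continuous martingale and compare the square root of the total quadratic variation rate with that of its mean.

\begin{lemma}\label{two}\textbf{(Conditionally independent sums)}
Let $n\ge2$, and let $\Pi$ take finitely many values. Given $\Pi$, let $\xi_1,\ldots,\xi_k$, $k\le n$, be independent centered vectors taking finitely many values, with $|\xi_i|\le\theta_1$. Suppose that $A=\sum_i\mathrm{Cov}(\xi_i\mid\Pi)$ is $\theta_2$-concentrated. Then there is a vector $Z\sim N(0,\bar A)$, independent of $\Pi$, such that
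\[
\Big\|\sum_i\xi_i-Z\Big\|_*\le C\big(\theta_1\log n+\theta_2\sqrt{\log n}\big).
\]
\end{lemma}
\begin{proof}
Take $\theta_1=1$. First condition on $\Pi$, so that $A$ is fixed. The Wright--Fisher diffusion is a continuous martingale $Q_s$ in a probability simplex, with any given starting point and with $d\langle Q\rangle_s=(\mathrm{diag}\,Q_s-Q_sQ_s^\top)\,ds$ (Ethier, 1976). Independently for each $i$, start such a process $Q_{i,s}$ at the law of $\xi_i$, run it to time $\ell=\log n$, and draw $\xi_i$ from $Q_{i,\ell}$. By the martingale property, $\xi_i$ has the correct law.

Let $M_{i,s}$ and $C_{i,s}$ be the mean and covariance matrix of the law $Q_{i,s}$. Then $d\langle M_i\rangle_s=C_{i,s}\,ds$, and
\[
\E C_{i,s}=\mathrm{Cov}(\xi_i)-\E M_{i,s}M_{i,s}^\top=\mathrm{Cov}(\xi_i)-\int_0^s\E C_{i,s'}\,ds'.
\]
Hence $A_s=\sum_iC_{i,s}$ has mean $e^{-s}A$. The eigenvalues of $C_{i,s}$ lie in $[0,1]$, so $|C_{i,s}v|^2\le v^\top C_{i,s}v\le|v|^2$. By \eqref{pin}, $A_s$ is $C$-concentrated.

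By Doob's representation theorem, $\sum_iM_{i,\ell}=\int_0^\ell A_s^{1/2}dB_s$ for a standard Brownian motion $B$. Put $Z_1=\int_0^\ell e^{-s/2}A^{1/2}dB_s$. For $|u|\le1$, Davis's inequality, Minkowski's inequality and Lemma \ref{root} give
\[
\Big\|u^\top\Big(\sum_iM_{i,\ell}-Z_1\Big)\Big\|_p\le C\sqrt p\,\Big(\int_0^\ell\|(A_s^{1/2}-e^{-s/2}A^{1/2})u\|_p^2\,ds\Big)^{1/2}\le Cp\log n.
\]
The vectors $\xi_i-M_{i,\ell}$ are independent, centered and bounded by $2$. Their covariances add up to $A/n$, which has trace at most $1$. By \eqref{pin}, their sum has $\|\cdot\|_*$ norm at most $C$. The same bound holds for an independent $Z_2\sim N(0,A/n)$. Thus $Z_1+Z_2\sim N(0,A)$ and $\|\sum_i\xi_i-Z_1-Z_2\|_*\le C\log n$.

Now remove the conditioning. By adding independent normal coordinates on the kernel of $A$, we can write $Z_1+Z_2=A^{1/2}\zeta$, where $\zeta$ is standard normal given $\Pi$. Then $Z=\bar A^{1/2}\zeta$ is independent of $\Pi$, and
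\[
\|u^\top(A^{1/2}-\bar A^{1/2})\zeta\|_p\le\sqrt p\,\|(A^{1/2}-\bar A^{1/2})u\|_p.
\]
Lemma \ref{root} with $\theta=\max(1,\theta_2)$ finishes the proof.
\end{proof}

From now on, $\Pi$ is a uniform random permutation of $\{1,\ldots,H\}$. The following Bernstein-type bound is proved by splitting the permutation in two, as in Bercu et al.\ (2015, Chapter 4).

\begin{lemma}\label{perm}\textbf{(Permutation sums)}
Let $q\in\{1,2\}$ and $qk\le H$. Let $P_1,\ldots,P_k$ be the first $k$ disjoint blocks of $q$ consecutive entries of $\Pi$. For a vector-valued function $g$ and numbers $|w_j|\le1$, the sum $S=\sum_{j\le k}w_jg(P_j)$ satisfies, for $p\ge2$,
\begin{equation}\label{p1}
\|S-\E S\|_p\le C\Big(\sqrt{pk\,\E|g(P_1)|^2}+p\max|g|\Big).
\end{equation}
If $q=1$, then also
\begin{equation}\label{p2}
\|S-\E S\|_p\le C\Big(p\sum_{r=1}^H|g(r)|^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
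After splitting $S$ into two sums, we may assume that $q(k-1)\le H/2$. Let $\mathcal T_j$ be the set of ordered $q$-tuples of distinct values that avoid $P_1,\ldots,P_j$. Let $\bar g_j$ and $\tilde g_j$ be the averages of $g$ over $\mathcal T_j$ and $\mathcal T_{j-1}\setminus\mathcal T_j$. Put $\rho_j=1-|\mathcal T_j|/|\mathcal T_{j-1}|\le8/H$, so that $\bar g_j-\bar g_{j-1}=\rho_j(\bar g_j-\tilde g_j)$. Revealing the blocks in order gives the martingale differences
\[
D_j=w_j\{g(P_j)-\bar g_{j-1}\}+\rho_j\Big(\sum_{i>j}w_i\Big)(\bar g_j-\tilde g_j),
\]
where the second term is absent for $j=k$. Both coefficients are at most $8$ in absolute value, so $|D_j|\le C\max|g|$.

Given the past, each of the four vectors in $D_j$ is an average of $g$ over a subset of $\mathcal T_{j-1}$ of fixed size, which contains every tuple with the same probability. By Jensen's inequality, its conditional second moment is at most the average of $|g|^2$ over $\mathcal T_{j-1}$. This is at most $8\E|g(P_1)|^2$, because $|\mathcal T_{j-1}|\ge|\mathcal T_0|/8$. Now \eqref{pin} gives \eqref{p1}.

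For \eqref{p2}, put $s^2=\sum_r|g(r)|^2$. The values with $|g(r)|>s/\sqrt p$ have norms adding up to at most $s\sqrt p$. Apply \eqref{p1} to the remaining part of $g$.
\end{proof}

\begin{lemma}\label{wor}\textbf{(Sampling strata without replacement)}
Let $y_1,\ldots,y_H$ be vectors with $\sum_ry_r=0$ and $|y_r|\le\theta$. For $1\le k\le H$, the sum $S_k=\sum_{j\le k}y_{\Pi(j)}$ can be coupled with a centered Gaussian vector $Z_k$ of the same covariance so that $\|S_k-Z_k\|_*\le C\theta\log(8k)$.
\end{lemma}
\begin{proof}
Let $\gamma_k<\infty$ be the infimum of $\|S_k-Z_k\|_*$ over such couplings. Then $\gamma_H=0$, and $\gamma_k=\gamma_{H-k}$ for $k<H$, because $S_k$ has the law of $-S_{H-k}$.

Let $k\le H/2$. A uniform subset of size $k$ is obtained by drawing $k$ disjoint pairs and keeping one random member of each. Hence, with independent random signs $\epsilon_j$,
\[
S_k\overset{d}{=}\tfrac12S_{2k}+\sum_{j\le k}\epsilon_j\Delta_j,\qquad\Delta_j=\tfrac12\big(y_{\Pi(2j-1)}-y_{\Pi(2j)}\big).
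\]
Given $\Pi$, the last sum has covariance $A=\sum_j\Delta_j\Delta_j^\top$. We have $|\Delta_j\Delta_j^\top v|\le\theta^2|v|$ and $k\E|\Delta_1\Delta_1^\top v|^2\le\theta^2v^\top\bar Av$. By \eqref{p1}, $A$ is $C\theta$-concentrated. Lemma \ref{two} gives $Z\sim N(0,\bar A)$, independent of $\Pi$, with $\|\sum_j\epsilon_j\Delta_j-Z\|_*\le C\theta\log(8k)$.

Take any coupling of $S_{2k}$ with $Z_{2k}$, and make $Z_{2k}$ conditionally independent of $(\epsilon,Z)$ given $\Pi$. Then $Z$ and $Z_{2k}$ are independent. So $\frac12Z_{2k}+Z$ is Gaussian with covariance $\frac14\mathrm{Cov}(S_{2k})+\bar A=\mathrm{Cov}(S_k)$, and
\[
\gamma_k\le\tfrac12\gamma_{2k}+C\theta\log(8k).
\]
Put $\gamma=\max_k\gamma_k/\log(8k)$. For $H\ge2$, the maximum is attained at some $k\le H/2$. Since $\log(16k)\le\frac43\log(8k)$, we get $\gamma\le\frac23\gamma+C\theta$, which proves the lemma.
\end{proof}

\section{Asymptotic Results for an Arbitrary Set Size}\label{Sec4}
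We first define the approximating process. By the randomized probability integral transform, $X_i=F^{-1}(U_i)$, where the $U_i$ are uniform on $(0,1)$ and the pairs $(U_i,R_i)$ are i.i.d. Let $L_r$ be the CDF of $U_i$ given $R_i=r$. Then $F_{[r]}=L_r\circ F$ and $H^{-1}\sum_rL_r(u)=u$, so each $L_r$ is continuous. With independent Brownian bridges $\mathbb B_r$ and standard normal variables $\zeta_r$, put
\[
G_w(u)=\frac1{\sqrt H}\sum_{r=1}^H\mathbb B_r(L_r(u)),\qquad G_b(u)=\frac1{\sqrt H}\sum_{r=1}^H\zeta_r\{L_r(u)-u\},
\]
and
\[
Z_n(t)=\int\big(\sqrt{\alpha_n}\,G_w+\sqrt{\beta_n}\,G_b\big)(F(t-y))\,dK_n(y).
\]
The process $Z_n$ is centered Gaussian, and its variance is $\sigma_n^2(t)$ by \eqref{var}.

Adding the covariances shows that $\mathbb B=G_w+G_b$ is a Brownian bridge. Each $G\in\{G_w,G_b\}$ is a conditional expectation of $\mathbb B$, so Jensen's inequality transfers to $G$ the standard bounds
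\begin{equation}\label{gauss}
\big\|\sup|G|\big\|_p\le C\sqrt p,\qquad\|\mathrm{osc}_mG\|_p\le Cm^{1/p}\sqrt{p/m}\qquad(p\ge2).
\end{equation}
Here $\mathrm{osc}_m$ is the largest oscillation over the intervals $[(k-1)/m,k/m]$, $1\le k\le m$.

\begin{theorem}\label{main}\textbf{(Uniform Gaussian approximation)}
There is an absolute constant $C$ with the following property. For every $n\ge2$, $H\ge1$, CDF $F$ and consistent ranking, the JPS sample and the pair $(G_w,G_b)$ can be defined on one probability space so that, for all $x\ge0$,
\[
P\Big(\sup_{K_n}\,\sup_{t\in\mathbb R}\big|F_{n;jps}(t)-\bar F_n(t)-Z_n(t)\big|>\frac{C(\log n+x)^4}{n}\Big)\le e^{-x}.
\]
The first supremum is over all CDFs $K_n$.
\end{theorem}
\begin{proof}
Let $\hat L$ be the JPS EDF of the pairs $(U_i,R_i)$, so that $F^*_{n;jps}=\hat L\circ F$. By \eqref{conv}, the double supremum is at most
\[
D=\sup_{0\le u\le1}\big|\hat L(u)-u-\sqrt{\alpha_n}\,G_w(u)-\sqrt{\beta_n}\,G_b(u)\big|.
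\]

\emph{Step 1: reduction to vectors.} We use the dyadic factorization of intervals, which is familiar from discrepancy theory (see Matou\v sek et al., 2020). Let $m$ be the power of two in $[n^2,2n^2)$. Let $\chi(u)$ be the vector of the indicators $\I(u\in I)$, where $I$ runs over the left-open dyadic subintervals of $(0,1]$ of length at least $1/m$. Then $|\chi(u)|=\kappa$, where $\kappa^2=1+\log_2m\le C\log n$. Each $(0,k/m]$ is a disjoint union of at most $\kappa^2$ of these intervals. Hence $\I(u\le k/m)=z_k^\top\chi(u)$ for a vector with $|z_k|\le\kappa$.

Let $\nu_r$ and $\Sigma_r$ be the mean and covariance of $\chi(U_i)$ given $R_i=r$. Let $\bar\nu$ and $\bar\Sigma$ be their averages over $r$, and put $y_r=\nu_r-\bar\nu$.

Since $(N_1,\ldots,N_H)$ is exchangeable, the sample can be generated as follows. Draw the sorted stratum sizes $\mathbf n=(n_1\ge\cdots\ge n_H)$ and an independent uniform permutation $\Pi$. Give stratum $\Pi(j)$ independent observations $U_{j1},\ldots,U_{jn_j}$ from $L_{\Pi(j)}$, and list all $n$ pairs in random order. Then $\hat L(k/m)-k/m=z_k^\top(S_w+S_b)$, where
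\[
S_w=\sum_{j\le d}\sum_{i\le n_j}\frac{\chi(U_{ji})-\nu_{\Pi(j)}}{d\,n_j},\qquad S_b=\frac1d\sum_{j\le d}y_{\Pi(j)}.
\]
In Steps 2 and 3 we condition on $\mathbf n$, which fixes $d,a,b,\omega$ and $\tau$.

\emph{Step 2: within the strata.} Given $\Pi$, the $n$ terms of $S_w$ are independent, centered and bounded by $2\kappa\omega$. Their total covariance is $A=d^{-2}\sum_{j\le d}\Sigma_{\Pi(j)}/n_j$, with mean $\bar A=a\bar\Sigma$. The eigenvalues of $\Sigma_r$ are at most $\kappa^2$ and $a\ge1/n$, so
\[
\frac1H\sum_r|\Sigma_rv|^2\le\kappa^2v^\top\bar\Sigma v\le\kappa^2n\,|\bar A^{1/2}v|^2.
\]
If $d<H$, then \eqref{p1} gives
\[
\|(A-\bar A)v\|_p\le C\sqrt p\,\kappa\tau\,|\bar A^{1/2}v|+Cp\,\kappa^2d^{-2}|v|,
\]
and $d^{-2}\le\tau^2$. If $d=H$, then $\sum_j\Sigma_{\Pi(j)}$ is not random. We may then replace $1/n_j$ by $1/n_j-H/n$ without changing $A-\bar A$, and \eqref{p2} gives the same bound without its last term. In both cases $A$ is $C\kappa\tau$-concentrated. Lemma \ref{two} yields $Z_w\sim N(0,a\bar\Sigma)$, independent of $\Pi$, with
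\[
\|S_w-Z_w\|_*\le C\kappa\big(\omega\log n+\tau\sqrt{\log n}\big).
\]

\emph{Step 3: between the strata.} The covariance of $S_b$ is $bH^{-1}\sum_ry_ry_r^\top$. If $d=H$, then $S_b=0$ and we put $Z_b=0$. Otherwise, Lemma \ref{wor} gives a centered Gaussian vector $Z_b$ with this covariance and
\[
\|S_b-Z_b\|_*\le C\kappa\omega\log n.
\]
Choose $Z_b$ conditionally independent of the observations and of $Z_w$, given $\Pi$. As $Z_w$ is independent of $\Pi$, the vectors $Z_w$ and $Z_b$ are independent.

Comparing covariances, $(z_k^\top Z_w,z_k^\top Z_b)_{0\le k\le m}$ has the same law as $(\sqrt a\,G_w(k/m),\sqrt b\,G_b(k/m))_{0\le k\le m}$. Draw $(G_w,G_b)$ from its conditional law given these values. For every $\mathbf n$, the pair then has the prescribed law, so it is independent of $\mathbf n$. This completes the construction, which depends on neither $x$ nor $K_n$.

\emph{Step 4: the error.} Since $\hat L$ is nondecreasing and $a,b\le1$,
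\begin{align*}
D\le{}&\max_k|z_k^\top(S_w-Z_w+S_b-Z_b)|+\frac1m+\mathrm{osc}_mG_w+\mathrm{osc}_mG_b\\
&+|\sqrt a-\sqrt{\alpha_n}|\sup|G_w|+|\sqrt b-\sqrt{\beta_n}|\sup|G_b|.
\end{align*}
Put $p=\log n+x$, so that $(m+1)^{1/p}\le C$. Suppose that $p\le c_0n^{1/3}$. Whenever $\mathbf n$ satisfies the bounds of Lemma \ref{sizes}, Steps 2 and 3 and \eqref{gauss} give
\[
\{\E(D^p\mid\mathbf n)\}^{1/p}\le Cp\kappa^2\big(\omega\log n+\tau\sqrt{\log n}\big)+\frac{Cp^3}n\le\frac{Cp^4}n.
\]
By Markov's inequality, $P(D>eCp^4/n)\le e^{-p}+e^{-2p}\le e^{-x}$.

If $p>c_0n^{1/3}$, use $D\le1+\sup|G_w|+\sup|G_b|$. Then $\|D\|_{\max(p,2)}\le Cp\le Cp^4/n$, and Markov's inequality applies again.
\end{proof}

\begin{remark}
The power of $n$ is optimal for every set size and ranking. If $F$ is continuous, then $F^*_{n;jps}-F$ has a jump of size at least $1/n$. Its uniform distance from any continuous process is therefore at least $1/(2n)$.
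\end{remark}

\begin{remark}
Fix $F$, let $n/H\to\mu\in[0,\infty]$, and suppose that the covariance function of $G_b$ converges pointwise. By \eqref{gauss}, $(G_w,G_b)$ is tight, so it converges in law to a pair $(G_w^\infty,G_b^\infty)$. Theorem \ref{main} and Lemma \ref{limits} then give, in the supremum norm,
\[
\sqrt n\,(F^*_{n;jps}-F)\xrightarrow{d}\big(\sqrt{\phi(\mu)}\,G_w^\infty+\sqrt{\psi(\mu)}\,G_b^\infty\big)\circ F.
\]
For fixed $H$ and perfect ranking, this is the limit obtained for this estimator by D\"umbgen and Zamanzade (2020). The second component comes from the empty strata. For $0<\mu<\infty$ we have $\phi(\mu)>1$, so a ranking only slightly better than random makes JPS less efficient than SRS.
\end{remark}

The next two theorems remove the restriction on $H$ from Theorems 2 and 3 of Azizi Kouhanestani et al.\ (2024), and add rates.

\begin{theorem}\label{gc}\textbf{(Strong uniform convergence)}
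For all sequences of set sizes, consistent rankings and CDFs $K_n$,
\[
\sup_t|F_{n;jps}(t)-\bar F_n(t)|=O\big(\sqrt{\log n/n}\big)\quad\text{almost surely}.
\]
Hence $\sup_t|F_{n;jps}(t)-F(t)|\to0$ almost surely if and only if $\sup_t|\bar F_n(t)-F(t)|\to0$.
\end{theorem}
\begin{proof}
By Lemma \ref{limits}, \eqref{gauss} and Markov's inequality, $P(\sup|Z_n|>C\sqrt{\log n/n})\le n^{-2}$. Apply Theorem \ref{main} with $x=2\log n$, and then the Borel--Cantelli lemma.
\end{proof}

Put $\eta_n(t)=P(0<K_n(t-X)<1)$. This is zero for the EDF. It is $O(h)$ for a compactly supported kernel with bandwidth $h$, if $F$ has a bounded density.

\begin{theorem}\label{clt}\textbf{(Normal approximation)}
Let $\xi_n(t)=\{F_{n;jps}(t)-\bar F_n(t)\}/\sigma_n(t)$. The following bounds hold for all $n\ge2$, $H$, $F$, $K_n$ and consistent rankings.
\begin{enumerate}
\item[(a)] If $\sigma_n(t)>0$, then
\[
\sup_z|P(\xi_n(t)\le z)-\Phi(z)|\le\frac{C(\log n)^4}{n\sigma_n(t)}.
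\]
\item[(b)] If $I$ is an interval with $\underline\sigma=\inf_I\sigma_n>0$, then
\[
\sup_z\Big|P\Big(\sup_I|\xi_n|\le z\Big)-P\Big(\sup_I\frac{|Z_n|}{\sigma_n}\le z\Big)\Big|\le\frac{C(\log n)^{9/2}}{n\underline\sigma}.
\]
\item[(c)] With the convention $0^{-1/2}=\infty$,
\[
n\sigma_n(t)\ge c\,V(t)\max\Big\{\sqrt{n/H},\ \min\big(n^{1/4},\eta_n(t)^{-1/2}\big)\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{main} with $x=\log n$, since $\Phi$ is Lipschitz and $\sigma_n\le1$.

For (b), we may assume that $\underline\sigma\ge1/n$. Since $\alpha_n,\beta_n\le1$,
\[
\E\{Z_n(t)-Z_n(s)\}^2\le\V\{K_n(t-X)-K_n(s-X)\}\le|\bar F_n(t)-\bar F_n(s)|.
\]
So $I$ is covered by $1+Cn^2/\varepsilon^2$ balls of radius $\varepsilon$ in the $L^2$ metric of $Z_n/\sigma_n$. By Dudley's inequality, $M=\sup_I|Z_n|/\sigma_n$ has $\E M\le C\sqrt{\log n}$. The absolute supremum of a separable centered Gaussian process with unit variances satisfies $P(|M-z|\le\varepsilon)\le4\varepsilon(\E M+1)$ (Chernozhukov et al., 2014, Corollary 2.1). Combine this with Theorem \ref{main}, taking $x=\log n$ and $\varepsilon=C(\log n)^4/(n\underline\sigma)$.

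For (c), we drop $t$ from the notation. Let $Y_r=K_n(t-X_{[r]})$, and let $(Y_r')$ be an independent copy of $(Y_r)$. Ranking only rearranges the units, so $\sum_r(Y_r-Y_r')$ has the law of a sum of $H$ i.i.d.\ symmetric variables $D_i\in[-1,1]$ with $\E D_i^2=2V$. Khintchine's inequality gives
\[
\sum_r\E|Y_r-Y_r'|\ge c\,\E\Big(\sum_iD_i^2\Big)^{1/2}\ge c\sqrt H\,\E|D_1|\ge c\sqrt H\,V.
\]
On the other hand, $H^{-1}\sum_r\E(Y_r-Y_r')^2=2V_w$, and $|Y_r-Y_r'|=(Y_r-Y_r')^2$ unless one of the two variables lies in $(0,1)$. The probabilities of these exceptions average to at most $2\eta_n$. By the Cauchy--Schwarz inequality, $cV/\sqrt H\le2V_w+2\sqrt{V_w\eta_n}$, and hence
\begin{equation}\label{low}
V_w\ge cV^2\min\{H^{-1/2},(H\eta_n)^{-1}\}\ge cV^2/H.
\end{equation}
Since $n^2\sigma_n^2\ge nV_w$, this proves (c) for $H\le2n$. For $H>2n$, both $a$ and $b$ are at least $1/(2n)$, so $n^2\sigma_n^2\ge nV/2$, which is enough.
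\end{proof}

For the EDF, the error in (a) is thus at most $Cn^{-1/4}(\log n)^4/\{F(t)(1-F(t))\}$, whatever the set size and the ranking.

\begin{corollary}\label{cor}\textbf{(Asymptotic normality)}
Fix $F$ and a continuity point $t$ with $0<F(t)<1$, and let $K_n\to\mathsf e$ weakly. Suppose that $\min\{H/n,\eta_n(t)\}(\log n)^8\to0$. Then $\xi_n(t)\xrightarrow{d}N(0,1)$. Moreover,
\[
\frac{F_{n;jps}(t)-F(t)}{\sigma_n(t)}\xrightarrow{d}N(0,1)\quad\text{if and only if}\quad\frac{\bar F_n(t)-F(t)}{\sigma_n(t)}\to0.
\]
\end{corollary}
\begin{proof}
We have $V(t)\to F(t)(1-F(t))>0$, so (a) and (c) give the first claim. The second follows because the two standardized statistics differ by a constant.
\end{proof}

\begin{remark}
For a fixed set size and ranking, the assumption on $\min\{H/n,\eta_n(t)\}$ holds automatically, and $n\sigma_n^2(t)\to H^{-1}\sum_rF_{[r]}(t)(1-F_{[r]}(t))$. So the conclusion of Theorem 3 of Azizi Kouhanestani et al.\ (2024) holds exactly when $\sqrt n(\bar F_n(t)-F(t))\to0$. This condition is missing from their statement. It fails, for example, when $F$ is uniform and $K_n(t)=\mathsf e(t-n^{-1/4})$. Similarly, their Theorem 2 needs the condition in Theorem \ref{gc}. Under $K_n\to\mathsf e$, that condition holds for continuous $F$, but it fails if $F$ has a jump and the $K_n$ are continuous.
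\end{remark}

\section{Kernel Estimation using Large Sets}\label{Sec5}
We now describe a setting in which the estimator converges much faster than $n^{-1/2}$ and the approximation above still applies. In this section the ranking is perfect, so that $X_{[r]}$ is the $r$th order statistic. The KDF $F^k_{n;jps}$ is obtained from $K_n(t)=K(t/h)$, where $K$ has a symmetric, bounded and almost everywhere continuous density $k$ supported on $[-1,1]$. Constants may now depend on $k$. Let $\mathcal F$ be the class of CDFs on $[0,1]$ with a continuously differentiable density satisfying $1/2\le f\le2$ and $|f'|\le1$.

\begin{lemma}\label{kv}\textbf{(Variance within the strata)}
Let $F$ have a continuous density $f$ near $t$, with $f(t)>0$. If $h\to0$ and $Hh^2\to\infty$, then
\[
Hh\,V_w(t)\to s^2(t)=\frac{F(t)(1-F(t))}{f(t)}\int k^2(x)\,dx.
\]
Also, $V_w(1/2)\le C/(Hh)$ for all $F\in\mathcal F$ and $H^{-1/2}\le h\le1/2$.
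\end{lemma}
\begin{proof}
Put $u_0=F(t)$ and $g(u)=K((t-F^{-1}(u))/h)$. For some $\Lambda\ge1$ and all small $h$, the function $g$ is Lipschitz with constant $\Lambda/h$ and is constant on each side of $[u_0-\Lambda h,u_0+\Lambda h]$. In the setting of the second claim, this holds for all $h\le1/2$, with $\Lambda$ depending only on $k$.

Write the $r$th uniform order statistic as $u_r+\Delta_r$, where $u_r=r/(H+1)$. Then $\E\Delta_r=0$, $\E\Delta_r^2=u_r(1-u_r)/(H+2)$ and $\E\Delta_r^4\le C/H^2$. For $z\in\mathbb R$, let $r=\lceil(H+1)(u_0+hz)\rceil$. Put $v(z)=Hh^2\,\V(g(u_r+\Delta_r))$ if $1\le r\le H$, and $v(z)=0$ otherwise. Then
\[
Hh\,V_w(t)=\frac{H+1}H\int v(z)\,dz.
\]
The Lipschitz property gives $v\le\Lambda^2$. If $Hh^2\ge1$ and $|z|\ge4\Lambda$, then $g(u_r+\Delta_r)=g(u_r)$ unless $|\Delta_r|\ge h|z|/2$. Therefore
\[
v(z)\le\Lambda^2H\,\E\{\Delta_r^2\,\I(|\Delta_r|\ge h|z|/2)\}\le C\Lambda^2/z^2.
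\]
This integrable bound proves the second claim.

If $h\to0$ and $Hh^2\to\infty$, then $\Delta_r/h\to0$ in probability. For almost every $z$, the bounded variable $h\{g(u_r+\Delta_r)-g(u_r)\}/\Delta_r$ thus tends in probability to $-k(z/f(t))/f(t)$. The fourth moment bound then gives $v(z)\to u_0(1-u_0)k^2(z/f(t))/f^2(t)$. Dominated convergence proves the first claim.
\end{proof}

\begin{theorem}\label{fast}\textbf{(Asymptotic normality at a faster rate)}
Let $F$ have a continuously differentiable density near $t$, with $f(t)>0$. Suppose that $H/n^{2/3}\to\infty$, $H\le n/\log n$, and $h=\lambda(nH)^{-1/5}$ for a fixed $\lambda>0$. Then
\[
(nH)^{2/5}\big(F^k_{n;jps}(t)-F(t)\big)\xrightarrow{d}N\Big(\frac{\lambda^2}2f'(t)\int x^2k(x)\,dx,\ \frac{s^2(t)}\lambda\Big).
\]
\end{theorem}
\begin{proof}
Here $Hh^2\to\infty$. Lemma \ref{limits} gives $n\alpha_n\to1$, and \eqref{beta} gives $\beta_n\le C/(nH)$. By \eqref{var} and Lemma \ref{kv}, $\sigma_n^2(t)\sim s^2(t)/(nHh)$. Thus $n\sigma_n(t)$ is at least of order $n^{1/5}$, and Theorem \ref{clt}(a) applies. Taylor's formula gives $\bar F_n(t)-F(t)=\frac12h^2f'(t)\int x^2k(x)\,dx+o(h^2)$, which yields the mean.
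\end{proof}

\begin{remark}
If $f'(t)\ne0$, the second moment of the limit is minimized by
\[
h=\Big(\frac{s^2(t)}{nH\{f'(t)\int x^2k(x)\,dx\}^2}\Big)^{1/5}.
\]
For large sets this replaces the bandwidth of order $n^{-1/3}$ found for fixed $H$. With $H=\lfloor n/\log n\rfloor$, the error of the KDF is of order $n^{-4/5}(\log n)^{2/5}$. By \eqref{low}, the standard deviation of the EDF is then at least of order $n^{-3/4}(\log n)^{1/4}$.
\end{remark}

The last result shows that no other use of the same data gives a better rate over $\mathcal F$.

\begin{theorem}\label{minimax}\textbf{(Minimax optimality)}
Let $n\ge3$, $1\le H\le n/\log n$ and $\rho=\min\{n^{-1}H^{-1/2},(nH)^{-4/5}\}$. Then
\[
c\rho\le\inf_{\hat\theta}\,\sup_{F\in\mathcal F}\E\{\hat\theta-F(1/2)\}^2\le C\rho,
\]
where the infimum is over all functions of the JPS sample. The upper bound is attained by the EDF if $H\le n^{2/3}$, and by the KDF with $h=(nH)^{-1/5}$ otherwise.
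\end{theorem}
\begin{proof}
We have $\alpha_n\le C/n$ and $\beta_n\le C/(nH)\le C\rho$. The EDF is unbiased and, for independent $Y,Y'\sim\mathrm{Bin}(H,F(1/2))$, it has
\[
V_w(1/2)=\frac1H\sum_rP(Y'<r\le Y)=\frac{\E(Y-Y')_+}H\le H^{-1/2}.
\]
This settles the case $H\le n^{2/3}$. Otherwise $h\ge H^{-1/2}$, and we may assume $h\le1/2$, since $\rho$ is bounded below when this fails. The bias of the KDF is then at most $h^2$, and Lemma \ref{kv} bounds its variance by $C\rho$.

For the lower bound we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Fix a smooth function $\vartheta$ supported on $[-1/4,1/4]$ with $\vartheta(0)=1$. Put $w=\max\{H^{-1/2},(nH)^{-1/5}\}$ and $\varepsilon^2=c_1/(nHw)=c_1\rho$. On $[0,1]$, let
\[
F_0(x)=x,\qquad F_1(x)=x+\varepsilon\,\vartheta\big((x-1/2)/w\big).
\]
Since $\varepsilon^2\le c_1w^4$ and $w\le1$, both belong to $\mathcal F$ when $c_1$ is small.

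Under perfect ranking, $R_i-1$ is $\mathrm{Bin}(H-1,F(X_i))$ given $X_i$. By the chain rule and the $\chi^2$ bound, the Kullback--Leibler divergence of the sample under $F_1$ from that under $F_0$ is at most
\[
n\int_0^1(f_1-1)^2\,dx+nH\int_0^1\frac{(F_1(x)-x)^2}{x(1-x)}f_1(x)\,dx\le Cn\varepsilon^2\Big(\frac1w+Hw\Big)\le Cc_1.
\]
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. As $F_1(1/2)-F_0(1/2)=\varepsilon$, every estimator has risk at least $\varepsilon^2/16$ under one of the two CDFs.
\end{proof}

\section{Discussion}\label{Sec6}
We showed that the centered JPS estimators of the CDF are within $O((\log n)^4/n)$ of a Gaussian process, uniformly over set sizes, populations, kernels and consistent rankings. The process has one component for the variation within strata and one for the random selection of the nonempty strata. This gave uniform convergence and normal approximations without fixing $H$. Under perfect ranking, it also gave normal limits at rates faster than $\sqrt n$, and these rates are minimax optimal.

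Some questions remain. We do not claim that the exponent $4$ is sharp. For fixed $H$ a single logarithm suffices, and we have not determined the best exponent that is uniform in $H$. The variance $\sigma_n^2$ and the law of $Z_n$ depend on the unknown ranking mechanism. To turn Theorem \ref{clt}(b) into a data-based confidence band, they must be estimated uniformly in $H$. It would also be useful to know whether the isotonized estimators of Wang et al.\ (2012), which fill in the empty strata, admit a similar approximation.

\end{document}
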